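# Optimal Confidence Bounds for AdAdaGrad under Exact and Sample-Based Batch Size Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdAdaGrad-Norm and AdAdaGrad (Lau, Liu and Kolar, 2024) pair AdaGrad step sizes with variance tests that decide when to enlarge the batch. On smooth nonconvex problems they are known to reach squared gradient norm $O(1/(K\delta^2))$ within $K$ iterations with probability $1-\delta$, provided the tests use the true gradient and variance. Under the same hypotheses we prove the rate $O(1/(K\sqrt\delta))$ for AdAdaGrad-Norm and show that it is optimal. For AdAdaGrad we obtain this rate up to a factor $\log^2(e/\delta)$, without the coordinate-wise test required before. We then treat tests computed from the minibatch alone, including under shuffled epochs, where batch gradients are biased. With bounded noise, both methods converge at rate $O(\log(1/\delta)\log\log(1/\delta)/K)$ for every step size. Examples show that the iterated logarithm is necessary, that bounded variance is not enough, and that the sample tests fail in part of the parameter range allowed for the exact ones.

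## 1 Introduction

A stochastic gradient method needs a step size and a batch size. AdaGrad (Duchi et al., 2011; McMahan and Streeter, 2010) sets the first from past gradients. Adaptive sampling (Byrd et al., 2012; Bollapragada et al., 2018) sets the second by comparing the gradient noise with the gradient. Lau et al. (2024) combined the two. Their main result (Theorem 6 there) states that AdAdaGrad-Norm, with any step size and an exact variance test, satisfies
$$\min_{k\le K}\|\nabla F(x_k)\|^2\le \frac{C}{K\delta^2}\quad\text{with probability at least }1-\delta. \tag{1}$$

This leaves three questions. The first is the true price of confidence, since (1) charges a hundredfold increase in $K$ for a tenfold decrease in $\delta$. The second is whether coordinate-wise AdaGrad needs a separate test in every coordinate. Lau et al. assume such a test in their theory but find it too expensive to run. The third is what survives when the test is computed from the minibatch, as it is in practice.

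### 1.1 Contributions

We address all three questions without changing the updates or restricting the step size.

1. Under the hypotheses of (1), we replace $\delta^{-2}$ by $\delta^{-1/2}$ (Theorem 4) and prove a matching lower bound (Proposition 7).
2. The ordinary exact tests suffice for coordinate-wise AdAdaGrad, with the same power of $\delta$ (Theorem 5).
3. With sample tests and bounded noise, both methods keep the rate $1/K$, with confidence factor $\log(1/\delta)\log\log(1/\delta)$ (Theorem 6). The theorem covers shuffled epochs. With the factor squared, it covers every finite sum of smooth losses that are bounded below. Proposition 8 shows its limits.

**Scope.** The first two results add no assumption to those of Lau et al. The third needs a noise bound, and some such condition is unavoidable. Under shuffled epochs it also needs smooth individual losses, and its constant grows polynomially with the size of the data set.

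## 2 Related Work

### 2.1 Adaptive Sampling Methods

The norm test is due to Byrd et al. (2012) and the augmented inner product test to Bollapragada et al. (2018). Ostroukhov et al. (2024) and Lau et al. (2024) analyze the exact tests with AdaGrad-type step sizes. Hashemi et al. (2014) use estimated variances, backed by a mechanism that forces the sample to grow. The gap between analyzed and implemented tests is also documented in the recent preprint arXiv:2612.28818. We know of no earlier guarantee for AdaGrad driven by the sample tests alone.

### 2.2 Convergence of Adaptive Gradient Methods

Wang et al. (2023) proved (1) under strong growth, and its analogue for AdaGrad under coordinate-wise strong growth. Together with Lau et al., this is the closest earlier work. Jin et al. (2024) obtain a factor $1/\delta$ under affine variance, at rate $\log K/\sqrt K$.

Polylogarithmic confidence bounds are known under almost sure or sub-Gaussian noise conditions (Attia and Koren, 2023; Hong and Lin, 2024). They contain a $K^{-1/2}$ term when the noise has an additive part. Gratton and Toint (2026) analyze block-wise methods under an assumed bound on cumulative variance. Chezhegov et al. (2025) showed that one large early gradient forces polynomial dependence on $\delta$ under additive noise. Propositions 7 and 8(ii) adapt their mechanism.

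Our proofs borrow four further devices:

- the decorrelated step size of Ward et al. (2020) and Faw et al. (2022);
- induction on function values, as in Attia and Koren (2023);
- summation by parts against a time-uniform bound, as in Ivgi et al. (2023);
- comparison with the first iterate of an epoch, which is standard for random reshuffling (Mishchenko et al., 2020; Wang et al., 2023).

## 3 Problem Formulation

### 3.1 Notation

The Euclidean norm is $\|\cdot\|$, and $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$. We write $\log_+=\max\{\log,0\}$. The $\sigma$-field $\mathcal F_k$ is generated by the first $k-1$ batches, and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. Unless stated otherwise, $C$ is an absolute constant and $C_\eta$ depends only on $\eta$. Both may change from line to line.

### 3.2 Problem Setting

We minimize $F=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$, where each $f_i$ is continuously differentiable. For a batch $\mathcal B$ of size $b$, counted with multiplicity, let
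$$\nabla F_{\mathcal B}(x)=\frac1b\sum_{i\in\mathcal B}\nabla f_i(x),\qquad \mathsf V(x,\mathcal B)=\frac1{b-1}\sum_{i\in\mathcal B}\|\nabla f_i(x)-\nabla F_{\mathcal B}(x)\|^2 .$$
Iteration $k$ uses a batch $\mathcal B_k$ of size $b_k$. We put
$$g_k=\nabla F_{\mathcal B_k}(x_k),\quad \mu_k=\nabla F(x_k),\quad S_K=\sum_{k\le K}\|\mu_k\|^2,\quad G_K=\sum_{k\le K}\|g_k\|^2 .$$
Since $\min_{k\le K}\|\mu_k\|^2\le S_\infty/K$, a bound on $S_\infty$ gives a rate for all $K$ at once.

## 4 Adaptive Sampling Methods

### 4.1 Norm Test

The *exact norm test* requires
$$\mathbb E_k\|g_k-\mu_k\|^2\le\eta^2\|\mu_k\|^2. \tag{2}$$
The *sample norm test* uses the statistic $\mathsf T_k=\mathsf V_k/(\eta^2\|g_k\|^2)$, where $\mathsf V_k=\mathsf V(x_k,\mathcal B_k)$.

### 4.2 Inner Product Test

The *exact augmented inner product test* bounds the conditional variances of the components of $g_k$ parallel and orthogonal to $\mu_k$ by $\vartheta^2\|\mu_k\|^2$ and $\nu^2\|\mu_k\|^2$. The sample version splits $\mathsf V_k=\mathsf V_k^\parallel+\mathsf V_k^\perp$ along $g_k$ and uses
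$$\mathsf T_k=\max\{\mathsf V_k^\parallel/\vartheta^2,\ \mathsf V_k^\perp/\nu^2\}/\|g_k\|^2 .$$
If $g_k=0$, both sample tests set $\mathsf T_k=0$ when $\mathsf V_k=0$ and $\mathsf T_k=\infty$ otherwise.

### 4.3 Adaptive Sampling for Adaptive Gradient Methods

Partition the coordinates into $m$ blocks, indicated by a subscript $j$. Given $\alpha>0$ and $v_{0,j}>0$, iterate
$$v_{k,j}=v_{k-1,j}+\|g_{k,j}\|^2,\qquad x_{k+1,j}=x_{k,j}-\alpha g_{k,j}/\sqrt{v_{k,j}}. \tag{3}$$
The case $m=1$ is AdAdaGrad-Norm and $m=d$ is AdAdaGrad. Let $\underline v=\min_jv_{0,j}$ and $\bar v=\max_jv_{0,j}$.

With a sample test, the batch size starts at $2\le b_1<n$ and follows the rule of Lau et al., capped at $n$:
$$b_{k+1}=\min\{n,\max\{b_k,\lceil\mathsf T_k\rceil\}\}. \tag{4}$$
The step is taken even if the test fails. When $b_k=n$, the full gradient is used. We consider two ways to draw batches.

- **Fresh batches.** Each batch is drawn uniformly, with or without replacement.
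- **Shuffled epochs.** Batches are consecutive segments of a uniform permutation. When fewer than $b_k$ indices remain, they are discarded and an independent permutation starts a new epoch.

Let $\beta_k=1/b_k$ if $b_k<n$, and $\beta_k=0$ otherwise. Rule (4) gives
$$\beta_{k+1}\mathsf V_k\le\eta^2\|g_k\|^2, \tag{5}$$
where $\eta^2:=\vartheta^2+\nu^2$ for the augmented inner product test.

## 5 Convergence Analysis

**Assumption 1 ($L$-smoothness).** The gradient $\nabla F$ is $L$-Lipschitz and $F^\star=\inf F$ is finite. We write $H_k=F(x_k)-F^\star$ and $\Delta=H_1$.

**Definition 2 (Expected strong growth).** A run satisfies E-SG with constant $\tau\ge1$ if, for all $k$,
$$\mathbb E_kg_k=\mu_k,\qquad \mathbb E_k\|g_k\|^2\le\tau\|\mu_k\|^2. \tag{6}$$

For unbiased batches, the exact tests give (6) with $\tau=1+\eta^2$ or $\tau=1+\vartheta^2+\nu^2$ (Bollapragada et al., 2018, Lemma 3.1; Lau et al., 2024, Proposition 5). This is the only property of the exact tests that we use.

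**Comparison with existing rates.** The table lists bounds on $\min_{k\le K}\|\mu_k\|^2$ that hold with probability $1-\delta$.

| Method | Test | Lau et al. (2024) | This paper |
|---|---|---|---|
| AdAdaGrad-Norm | exact | $K^{-1}\delta^{-2}$ | $K^{-1}\delta^{-1/2}$ |
| AdAdaGrad | exact, coordinate-wise | $K^{-1}\delta^{-2}$ | $K^{-1}\delta^{-1/2}\log^2(e/\delta)$ |
| AdAdaGrad | exact, ordinary | not covered | $K^{-1}\delta^{-1/2}\log^2(e/\delta)$ |
| Both | sample, bounded noise | not covered | $K^{-1}\log(1/\delta)\log\log(1/\delta)$ |

### 5.1 Convergence Results

For the exact tests, the bounds involve the constants
$$h=1024\,\tau m^2L\alpha,\qquad \lambda=\log\frac{9(\sqrt{\bar v}+6\tau h)}{\sqrt{\underline v}},\qquad D=\frac\Delta\alpha+h\lambda^2 .$$
We track the objective together with a weighted gradient sum:
$$Q_K=\sum_{k\le K}\frac{\|\mu_k\|^2}{\sqrt{\bar v+G_{k-1}+\tau\|\mu_k\|^2}},\qquad Z_k=\frac{H_k}\alpha+\frac{Q_{k-1}}2,\qquad Z=\sup_kZ_k .$$
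Although (6) controls only two moments of the noise, $Z$ has light tails.

**Proposition 3 (Stability).** Under Assumption 1 and (6), for every $\alpha>0$ and $\delta\in(0,1)$,
$$\mathbb P\big(Z>18D\log^2(e/\delta)\big)\le\delta .$$

**Theorem 4 (AdAdaGrad-Norm).** Let $m=1$ and $\alpha>0$. Under Assumption 1 and (6), and in particular under either exact test,
$$\|S_\infty\|_{L^2}\le CD(\sqrt{v_0}+\tau D).$$
Hence, with probability at least $1-\delta$,
$$\min_{k\le K}\|\nabla F(x_k)\|^2\le\frac{CD(\sqrt{v_0}+\tau D)}{K\sqrt\delta}\qquad\text{for all }K\ge1 .$$

The dependence on $\tau$ and $v_0$ improves too. The constant of Lau et al. grows like $\tau^5$ as $\tau\to\infty$ and like $1/v_0$ as $v_0\to0$. Ours grows like $\tau^3\log^4\tau$ and $\log^4(1/v_0)$.

**Theorem 5 (AdAdaGrad with the ordinary tests).** Let $m$ and $\alpha>0$ be arbitrary. Under Assumption 1 and (6), $\mathbb ES_\infty\le CD(\sqrt{\bar v}+\tau D)$. Moreover, with probability at least $1-\delta$,
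$$\min_{k\le K}\|\nabla F(x_k)\|^2\le\frac{CD(\sqrt{\bar v}+\tau D)\log^2(e/\delta)}{K\sqrt\delta}\qquad\text{for all }K\ge1 .$$

The sample tests do not imply (6). We measure their noise by $\varsigma(x)=\max_i\|\nabla f_i(x)-\nabla F(x)\|$. For $\sigma>0$, set
$$\ell=\log\frac{16m}\delta,\qquad \theta=\frac{(1-\eta)(b_1-1)}{4\sigma^2},\qquad
(R,N)=\begin{cases}(\ell/\theta,\ 0)&\text{for fresh batches},\\ (n\ell/\theta+4n^2\sigma^2,\ n)&\text{for shuffled epochs},\end{cases}$$
$$M=(1+N\sqrt m)\,mL\alpha,\qquad \omega_0=\log\Big(e+\frac{m^2R+M^2}{\underline v}\Big),\qquad B=\frac\Delta\alpha+\sqrt{\bar v}+m\sqrt{R\omega_0}+M\omega_0 .$$

**Theorem 6 (Sample tests).** Suppose Assumption 1 holds. Run (3) and (4) with any $m$ and $\alpha>0$, using the sample norm test with $\eta<1$ or the sample augmented inner product test with $\vartheta^2+\nu^2<1$. For shuffled epochs, assume also that every $\nabla f_i$ is $L$-Lipschitz.

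(i) If $\varsigma\le\sigma$ everywhere, then with probability at least $1-\delta$,
$$\min_{k\le K}\|\nabla F(x_k)\|^2\le\frac{C_\eta B^2}K=O\Big(\frac{\ell\log\ell}K\Big)\qquad\text{for all }K\ge1 .$$

(ii) If $\varsigma(x)^2\le\sigma_0^2+A(F(x)-F^\star)$ everywhere, the same holds with the bound $O(\ell^2\log^2\ell/K)$.

The implied constants are independent of $K$ and $\delta$. For fresh batches they do not otherwise involve $n$ once the noise bounds are given.

**When the noise conditions hold.** Part (i) covers Lipschitz losses, such as multi-class logistic regression. The condition in (ii) is automatic if every $f_i$ is $L$-smooth and bounded below, because
$$\varsigma(x)^2\le4\max_i\|\nabla f_i(x)\|^2\le8Ln\Big(F(x)-\frac1n\sum_i\inf f_i\Big).$$

### 5.2 Outlines of Proofs

Complete proofs are in Appendix A.

*Proposition 3.* However large a stochastic gradient is, the step it produces is bounded. The squared step lengths sum to a logarithm of $G_K$. Markov's inequality for $G_K$ therefore costs only $\log(1/\delta)$, and exponential inequalities apply to the steps.

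*Theorems 4 and 5.* We have $S_\infty\le Q_\infty(\bar v+G_\infty+\tau S_\infty)^{1/2}$. The first factor has light tails and the second is square integrable, which gives Theorem 5. For $m=1$ we restart the run after each step. This bounds the conditional second moment of $Q_\infty$ independently of the size of the last gradient, and removes the logarithm.

*Theorem 6.* By (5), the amounts by which the sample test is violated form a telescoping sum. An exponential inequality compares the sample variance with the actual gradient error, even for batches of size two. Summation by parts handles the dependence between gradient and step size. Under shuffling, the drift within epochs is again controlled by the squared step lengths.

## 6 Lower Bounds

Fix $L,\Delta,\alpha,v_0,\sigma>0$, $b_1\ge2$ and the test parameters. In this section $c,C>0$ may depend on them. Every example satisfies Assumption 1 with initial gap at most $\Delta$. The one-dimensional examples apply to both methods.

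**Proposition 7 (Exact tests).** For all small $\delta$ and all $K\ge C/\sqrt\delta$, there is a problem on $\mathbb R$ on which the exact tests hold with constant batch size $b_1$ and
$$\mathbb P\Big(\min_{k\le K}\|\mu_k\|^2\ge\frac c{K\sqrt\delta}\Big)>\delta .$$

**Proposition 8 (Sample tests).** Let the batch sizes follow (4).

(i) For fresh batches and all small $\delta$, there are a problem on $\mathbb R$ with $\varsigma\le\sigma$ and a horizon $K$ such that, with probability greater than $\delta$,
$$\min_{k\le K}\|\mu_k\|^2\ge\frac{\min\{\sigma^2/4,\,2L\Delta\}}{40\,b_1}\cdot\frac{\log(1/\delta)\log\log(1/\delta)}K .$$

(ii) For fresh batches and all large $K$, there is a problem on $\mathbb R$ with per-sample gradient variance at most $\sigma^2$ on which $\min_{k\le K}\|\mu_k\|^2\ge cK^{-2/3}$ surely.

(iii) Let $m=1$, and sample without replacement or by shuffled epochs. Use the norm test with $\eta\ge1$, or the augmented inner product test with $\nu\ge1$ and any $\vartheta$. For all large $K$, there is a problem with $L$-smooth losses and $\varsigma\le\sigma$ on which $\min_{k\le K}\|\mu_k\|^2\ge cK^{-1/2}$ surely.

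Thus Theorem 4 is optimal jointly in $K$ and $\delta$. For fresh batches, no bound of the form $C(\delta)/K$ improves the order of $C(\delta)$ in Theorem 6(i). Parts (ii) and (iii) show that (1) becomes false if its exact tests are simply replaced by sample tests.

## 7 Concluding Remarks

Under the exact tests, the price of confidence for AdAdaGrad-Norm is $\delta^{-1/2}$, and AdAdaGrad needs no coordinate-wise test. The sample tests preserve the rate $1/K$ under bounded noise, but not under bounded variance.

We have not settled whether the logarithm in Theorem 5 is needed, or how the shuffled-epoch constant must depend on $n$. The sample inner product test remains open in the range $\nu^2<1\le\vartheta^2+\nu^2$. Learning-rate schedules, infrequent testing and batch size caps below $n$ are not covered.

## Appendix A. Proofs of Main Text

### A.1 Preparatory Lemmas

Let $u_k=(x_k-x_{k+1})/\alpha$ and $\Lambda_K=\sum_{k\le K}\|u_k\|^2$. Then $\|u_k\|^2\le m$. Smoothness and the inequality $\|u_{k,j}\|^2\le\log(v_{k,j}/v_{k-1,j})$ give the standard bounds
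$$\|\mu_k\|^2\le2LH_k,\qquad \Lambda_K\le m\log\frac{\bar v+G_K}{\underline v}, \tag{7}$$
$$\frac{H_{K+1}}\alpha\le\frac\Delta\alpha-\sum_{k\le K}\langle\mu_k,u_k\rangle+\frac{L\alpha}2\Lambda_K . \tag{8}$$

We use three classical facts.

- *Ville's inequality.* If $X_k$ is $\mathcal F_{k+1}$-measurable and $\mathbb E_ke^{X_k}\le1$, then with probability at least $1-e^{-t}$ all partial sums of $(X_k)$ are at most $t$.
- *Hoeffding's lemma.* If $|X|\le a$ and $\mathbb EX\le0$, then $\mathbb Ee^X\le e^{a^2/2}$.
- *Hoeffding (1963, Theorem 4).* The mean of a continuous convex function of a sample sum is no larger without replacement than with replacement.

**Lemma 9.** Assume (6) and Assumption 1. Put $q_k=\mathbb E_k\|u_k\|^2$ and $W_K=(\bar v+G_K+\tau S_K)^{1/2}$.

(a) $\mathbb E_k\langle\mu_k,u_k\rangle\ge\frac12(Q_k-Q_{k-1})-\sqrt\tau\,\|\mu_k\|\,q_k$.

(b) $S_K\le Q_KW_K$. For every $(\mathcal F_k)$-stopping time $\zeta\le\infty$, we have $\|W_{\zeta-1}\|_{L^2}\le\sqrt{\bar v}+2\tau\|Q_{\zeta-1}\|_{L^2}$.

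*Proof.* (a) Let $s=\sqrt\tau\|\mu_k\|$ and $\tilde v_j=v_{k-1,j}+s^2$. Then $|\sqrt{v_{k,j}}-\sqrt{\tilde v_j}|\le|\|g_{k,j}\|-s|$ and $\mathbb E_k(\|g_{k,j}\|-s)^2\le2s^2$. Comparing $u_{k,j}$ with $g_{k,j}/\sqrt{\tilde v_j}$ and using the Cauchy–Schwarz and Young inequalities gives
$$\mathbb E_k\langle\mu_{k,j},u_{k,j}\rangle\ge\frac{\|\mu_{k,j}\|^2-\sqrt2\,s\|\mu_{k,j}\|(\mathbb E_k\|u_{k,j}\|^2)^{1/2}}{\sqrt{\tilde v_j}}\ge\frac{\|\mu_{k,j}\|^2}{2\sqrt{\tilde v_j}}-s\,\mathbb E_k\|u_{k,j}\|^2 .$$
Sum over $j$, using $\tilde v_j\le\bar v+G_{k-1}+s^2$.

(b) Every denominator in $Q_K$ is at most $W_K$, which gives the first claim. Let $J=\min\{K,\zeta-1\}$. The steps are bounded, so $S_J$ is bounded. Since $\{k\le J\}\in\mathcal F_k$, condition (6) gives $\mathbb EG_J\le\tau\mathbb ES_J$. Hence
$$\|W_J\|_{L^2}^2\le\bar v+2\tau\mathbb ES_J\le\bar v+2\tau\|Q_J\|_{L^2}\|W_J\|_{L^2}.$$
Solve this quadratic inequality and let $K\to\infty$. ∎

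**Lemma 10.** Let $\eta\in(0,1)$ and $\varsigma(y)\le\sigma$. Let $\mathcal B$ be a uniform batch of size $b\in[b_1,n)$, with or without replacement. Put $\mu=\nabla F(y)$, $\xi=\nabla F_{\mathcal B}(y)-\mu$, and
$$X_0(y,\mathcal B)=\eta\|\xi\|^2-\frac{\mathsf V(y,\mathcal B)}b,\qquad X_j(y,\mathcal B)=\Big(-\langle\mu_j,\xi_j\rangle-\frac{\|\mu_j\|^2}2\Big)\mathbf 1\{\|\mu_j\|<2\sigma\}\quad(1\le j\le m).$$
Then $|X_j|\le4\sigma^2$ and $\mathbb Ee^{\theta X_j}\le1$ for $0\le j\le m$.

*Proof.* The bounds on $|X_j|$ follow from $\|\xi\|\le\sigma$ and $\mathsf V\le\sigma^2b/(b-1)$. For $j\ge1$, Hoeffding's two results give $\mathbb Ee^{-\theta\langle\mu_j,\xi_j\rangle}\le\exp(\theta^2\sigma^2\|\mu_j\|^2/(2b))$. This suffices because $\theta\le b/\sigma^2$.

For $j=0$, let $Y_1,\dots,Y_b$ be the sampled gradients minus $\mu$, and let $U_i=Y_1+\dots+Y_i$. Put $\gamma=(1-\eta)/2$ and
$$a_i=\frac1{2\sigma^2(b/\gamma+i)},\qquad E_i=\exp\Big(a_i\|U_i\|^2-a_0\sum_{l\le i}\|Y_l\|^2\Big).$$
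Then $a_i\le a_0$ and $a_i+2\sigma^2a_i^2\le a_{i-1}$.

Given the earlier draws, $Y_i$ has mean $0$ with replacement and mean $-U_{i-1}/(n-i+1)$ without. In both cases $\langle U_{i-1},Y_i\rangle$ has nonpositive conditional mean. By Hoeffding's lemma, the conditional mean of $\exp(2a_i\langle U_{i-1},Y_i\rangle)$ is at most $\exp(2\sigma^2a_i^2\|U_{i-1}\|^2)$. Expanding $\|U_i\|^2$ now shows that $(E_i)$ is a supermartingale, so $\mathbb EE_b\le1$.

Finally, $\sum_l\|Y_l\|^2=(b-1)\mathsf V+b\|\xi\|^2$ and $a_b\ge(1-\gamma)a_0$. Therefore
$$\log E_b\ge a_0b(b-1)\Big[\Big(1-\frac{\gamma b}{b-1}\Big)\|\xi\|^2-\frac{\mathsf V}b\Big]\ge\frac{(1-\eta)(b-1)}{4\sigma^2}X_0 .$$
Jensen's inequality allows us to lower the coefficient of $X_0$ to $\theta$. ∎

**Lemma 11.** Let $a_k,g_k$ be vectors, let $v_k=v_{k-1}+\|g_k\|^2$ with $v_0>0$, and let $r>0$. Suppose that
$$\sum_{k\le J}\langle a_k,g_k\rangle\ge\frac14\sum_{k\le J}\|a_k\|^2-r^2\qquad\text{for all }J\le K .$$
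Then
$$\sum_{k\le K}\frac{\langle a_k,g_k\rangle}{\sqrt{v_k}}\ge\frac{\sum_{k\le K}\|a_k\|^2}{4\max\{\sqrt{v_K},r\}}-6r\sqrt{1+\log_+(r^2/v_0)} .$$

*Proof.* The weights $w_k=1/\max\{\sqrt{v_k},r\}$ are nonincreasing. Summation by parts gives
$$\sum_{k\le K}w_k\big(\langle a_k,g_k\rangle-\tfrac14\|a_k\|^2\big)\ge-r^2w_1\ge-r .$$
The weights differ from $v_k^{-1/2}$ only on the initial segment $k\le J$ where $v_k<r^2$. Let $s^2=\sum_{k\le J}\|a_k\|^2$. The hypothesis gives $s^2/4\le r^2+sr$, so $s\le5r$. Replacing $w_k$ by $v_k^{-1/2}$ therefore changes $\sum_kw_k\langle a_k,g_k\rangle$ by at most
$$\sum_{k\le J}\|a_k\|\frac{\|g_k\|}{\sqrt{v_k}}\le5r\sqrt{\log_+(r^2/v_0)} .$$
Combining the two displays with $w_k\ge w_K$ proves the lemma. ∎

### A.2 Proofs of the Convergence Results

#### A.2.1 Proof of Proposition 3

Fix $t\ge1$ and set
$$z=2\Delta/\alpha+ht^2,\qquad \Gamma=\sqrt{2L\alpha z},\qquad \zeta=\inf\{k:Z_k>z\}.$$
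For $k<\zeta$ we have $\|\mu_k\|\le\Gamma\le z$ and $Q_k\le Q_{k-1}+\|\mu_k\|\le3z$. Put $\chi=(\sqrt{\bar v}+6\tau z)/\sqrt{\underline v}\ge1$. We exclude three events.

First, Lemma 9(b) and Markov's inequality give $W_{\zeta-1}\le\sqrt{\underline v}\,e^t$ outside an event of probability $\chi e^{-t}$. By (7), $\Lambda_K\le2mt$ for all $K<\zeta$.

Second, $e^{-y}\le1-y/2$ on $[0,1]$, so $\mathbb E_k\exp(q_k/(2m)-\|u_k\|^2/m)\le1$. By Ville's inequality, outside a further event of probability $e^{-t}$,
$$\sum_{k\le K}q_k\le2\Lambda_K+2mt\le6mt\qquad(K<\zeta).$$

Third, let $X_k=-\langle\mu_k,u_k\rangle\mathbf 1\{k<\zeta\}/\Gamma$, so that $X_k^2\le\|u_k\|^2$. As in Bercu and Touati (2008), we use $e^{y-y^2/2}\le1+y+y^2/2$ for real $y$. It gives
$$\mathbb E_k\exp\big(X_k-\mathbb E_kX_k-\tfrac12\|u_k\|^2-\tfrac12q_k\big)\le1 .$$
Apply Ville's inequality and Lemma 9(a). Outside a further event of probability $e^{-t}$, for all $K<\zeta$,
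$$-\sum_{k\le K}\langle\mu_k,u_k\rangle\le-\frac{Q_K}2+\Gamma\Big(\big(\sqrt\tau+\tfrac12\big)\sum_{k\le K}q_k+\frac{\Lambda_K}2+t\Big)\le-\frac{Q_K}2+11\sqrt\tau\,mt\,\Gamma .$$

Off these three events, (8) and the definition of $h$ yield
$$Z_{K+1}\le\frac\Delta\alpha+11\sqrt\tau\,mt\,\Gamma+L\alpha mt\le\Big(\frac12+\frac{11\sqrt2}{32}+\frac1{1024}\Big)z<z\qquad(K<\zeta).$$
This forces $\zeta=\infty$. Hence $\mathbb P(Z>z)\le3\chi e^{-t}$.

Let $y=2\Delta/(\alpha h)$. Since $z\le h(1+y)t^2$ and $t^2\le3e^{t/2}$, this probability is at most $e^\lambda(1+y)e^{-t/2}$. The latter equals $\delta$ for $t=2(\lambda+\log(1/\delta)+\log(1+y))$. For this $t$, the inequalities $\log^2(1+y)\le y$ and $\lambda\ge1$ give
$$z\le18\Delta/\alpha+8h\big(\lambda+\log(1/\delta)\big)^2\le18D\log^2(e/\delta).\qquad∎$$

Integrating the tail bound gives
$$\|Z\|_{L^4}\le CD,\qquad\text{and we always have }Q_\infty\le2Z. \tag{9}$$

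#### A.2.2 Proof of Theorem 4

Since $m=1$, we have $\bar v+G_k=v_k$. Thus $Q_\infty-Q_k$ is the quantity $Q_\infty$ of the run restarted from $(x_{k+1},v_k)$. Conditionally on $\mathcal F_{k+1}$, that run satisfies (6). Its value of $\lambda$ is $\log(9+54\tau h/\sqrt{v_k})\le\lambda$. By (9),
$$\mathbb E_{k+1}(Q_\infty-Q_k)^2\le C(H_{k+1}/\alpha+h\lambda^2)^2 .$$

Whatever the value of $g_k$,
$$Q_k\le Q_{k-1}+\|\mu_k\|,\qquad H_{k+1}\le H_k+\alpha\|\mu_k\|+\frac{L\alpha^2}2,\qquad \|\mu_k\|\le\frac{H_k}\alpha+\frac{L\alpha}2 .$$
So $Q_k+H_{k+1}/\alpha\le3Z_k+2L\alpha$, and therefore
$$\mathbb E_{k+1}Q_\infty^2\le C(Z_k+D)^2 .$$
The right side is $\mathcal F_k$-measurable. Conditioning first on $\mathcal F_{k+1}$ and then on $\mathcal F_k$ gives
$$\mathbb E[Q_\infty^2G_K]=\sum_{k\le K}\mathbb E\big[\|g_k\|^2\,\mathbb E_{k+1}Q_\infty^2\big]\le C\tau\,\mathbb E[(Z+D)^2S_K].$$

Now $S_K^2\le Q_\infty^2(v_0+G_K+\tau S_K)$ by Lemma 9(b). The Cauchy–Schwarz inequality and (9) give
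$$\|S_K\|_{L^2}^2\le Cv_0D^2+C\tau D^2\|S_K\|_{L^2}.$$
Since $S_K$ is bounded, $\|S_K\|_{L^2}\le CD(\sqrt{v_0}+\tau D)$. Let $K\to\infty$ and apply Markov's inequality to $S_\infty^2$. ∎

#### A.2.3 Proof of Theorem 5

Lemma 9(b) with $\zeta=\infty$ and (9) give $S_\infty\le2ZW_\infty$ and $\|W_\infty\|_{L^2}\le\sqrt{\bar v}+C\tau D$. The Cauchy–Schwarz inequality gives the bound on $\mathbb ES_\infty$. With probability at least $1-\delta$, both $Z\le18D\log^2(2e/\delta)$ and $W_\infty\le\sqrt{2/\delta}\,\|W_\infty\|_{L^2}$ hold. Multiplying these bounds completes the proof. ∎

#### A.2.4 Proof of Theorem 6

Fix any $\sigma>0$ and let $\zeta=\inf\{k:\varsigma(x_k)>\sigma\}$. We show that, with probability at least $1-\delta$,
$$H_{K+1}/\alpha+\sqrt{S_K}\le C_\eta B\qquad\text{for all }0\le K<\zeta. \tag{10}$$
For fresh batches let $y_k=x_k$. For shuffled epochs let $y_k$ be the first iterate of the epoch containing $k$. Put $\hat\mu_k=\nabla F(y_k)$ and $\xi_k=\nabla F_{\mathcal B_k}(y_k)-\hat\mu_k$. For a full batch, define the variables $X_j$ of Lemma 10 to be zero.

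**Step 1: concentration.** We claim that, with probability at least $1-\delta$,
$$\sum_{k\le K}X_j(y_k,\mathcal B_k)\le R\qquad(K<\zeta,\ 0\le j\le m). \tag{11}$$
For fresh batches, apply Ville's inequality to $\theta X_j(x_k,\mathcal B_k)\mathbf 1\{k<\zeta\}$ and use $(m+1)e^{-\ell}\le\delta$.

For shuffled epochs, consider an epoch that starts before $\zeta$, at a point $y$ and with batch size $b$. These data depend only on earlier permutations. Cut its permutation into $\lfloor n/b\rfloor$ consecutive *reference batches* of size $b$, and let $\Sigma_j$ be the sum of $X_j(y,\cdot)$ over them.

Each reference batch is a uniform subset. Convexity of the exponential and Lemma 10 therefore show that $\exp(\theta\Sigma_j/n)$ has conditional mean at most one. Apply Ville's inequality across epochs. With probability at least $1-\delta$, for every $j$, all partial sums of the $\Sigma_j$ are at most $n\ell/\theta$.

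The actual and reference batches coincide in every completed epoch in which the batch size does not change. Up to time $K$ there are fewer than $n$ other epochs, including the current one. Each has at most $n/2$ actual and $n/2$ reference batches, so it contributes a discrepancy of at most $4n\sigma^2$. This proves (11).

From now on, assume (11) and fix $1\le K<\zeta$. The case $K=0$ of (10) is trivial.

**Step 2: drift within epochs.** Let
$$p_k=L\|x_k-y_k\|,\qquad P=(NL\alpha)^2\Lambda_K,\qquad r=\sqrt{R+P},\qquad \hat S=\sum_{k\le K}\|\hat\mu_k\|^2 .$$
An epoch has at most $n$ steps, so the Cauchy–Schwarz inequality gives $\sum_{k\le K}p_k^2\le P$. Each of
$$\|\mu_k-\hat\mu_k\|,\qquad \|g_k-\hat\mu_k-\xi_k\|,\qquad \big|\sqrt{\beta_k\mathsf V_k}-\sqrt{\beta_k\mathsf V(y_k,\mathcal B_k)}\big|$$
is at most $p_k$. For the last one, use that $\sqrt{\mathsf V}$ is a seminorm of the sampled gradients.

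When the indicator in $X_j$ vanishes or the batch is full, $-\langle\hat\mu_{k,j},\xi_{k,j}\rangle-\frac12\|\hat\mu_{k,j}\|^2\le0$. So (11) and $\|\hat\mu_{k,j}\|p_k\le\frac14\|\hat\mu_{k,j}\|^2+p_k^2$ give
$$\sum_{k\le J}\langle\hat\mu_{k,j},g_{k,j}\rangle\ge\frac14\sum_{k\le J}\|\hat\mu_{k,j}\|^2-r^2\qquad(J\le K,\ 1\le j\le m). \tag{12}$$

**Step 3: the batch size rule.** By (5), the monotonicity of $\beta_k$, and $\mathsf V_k\le\sigma^2b_1/(b_1-1)$,
$$\sum_{k\le K}\beta_k\mathsf V_k\le\eta^2G_K+\sum_{k\le K}(\beta_k-\beta_{k+1})\mathsf V_k\le\eta^2G_K+\frac{\sigma^2}{b_1-1}\le\eta^2G_K+R .$$
Let $\Xi^2=\sum_{k\le K}\|\xi_k\|^2$. The case $j=0$ of (11), Step 2 and Minkowski's inequality give
$$\sqrt\eta\,\Xi\le\eta\sqrt{G_K}+3r,\qquad \sqrt{G_K}\le\sqrt{\hat S}+\Xi+r .$$
Since $\eta<1$, it follows that
$$\sqrt{G_K}\le\kappa\big(\sqrt{\hat S}+r\big),\qquad \kappa=\frac4{\sqrt\eta\,(1-\sqrt\eta)} .$$

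**Step 4: descent.** Put $w=\sqrt{\bar v}+\kappa(\sqrt{\hat S}+r)$ and $\omega=1+\log(w^2/\underline v)$. Then $w$ dominates $r$, $\sqrt{S_K}$ and every $\sqrt{v_{K,j}}$. By (7), $\Lambda_K\le m\omega$, and hence $r\le\sqrt R+NL\alpha\sqrt{m\omega}$.

Replacing $\mu_k$ by $\hat\mu_k$ in (8) costs at most $\sqrt{P\Lambda_K}=NL\alpha\Lambda_K$. By (12), Lemma 11 applies to each block, so
$$\frac{H_{K+1}}\alpha+\frac{\hat S}{4w}\le\frac\Delta\alpha+6mr\sqrt\omega+(N+1)L\alpha m\omega .$$
Also $\kappa^2\hat S=(w-\sqrt{\bar v}-\kappa r)^2\ge w(w-2\sqrt{\bar v}-2\kappa r)$. Thus, for some $C_1\ge1$ depending only on $\eta$,
$$\frac{H_{K+1}}\alpha+w\le C_1\Big(\frac\Delta\alpha+\sqrt{\bar v}+m\sqrt{R\omega}+M\omega\Big).$$

Set $a=4C_1(m\sqrt R+M)$ and $\omega_1=1+\log_+(a^2/\underline v)\le C_\eta\omega_0$. Then $\omega\le\omega_1+2w/a$ and $\sqrt\omega\le\sqrt{\omega_1}+w/a$. After substitution, the terms containing $w$ on the right total at most $w/2$. Absorbing them proves (10).

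**Step 5: conclusion.** In case (i), $\zeta=\infty$ and we are done.

In case (ii), take $\sigma^2=\rho\,\ell\log\ell$ with $\rho\ge2$, noting that $\ell>e$. The definition of $B$ gives $B\le c\sqrt{\rho\log\rho}\;\ell\log\ell$, with $c$ independent of $\rho$ and $\delta$. We can therefore fix $\rho$, independently of $\delta$, so that $\sigma_0^2+A\alpha C_\eta B\le\sigma^2$. If $\zeta$ were finite, (10) with $K=\zeta-1$ would give $\varsigma(x_\zeta)\le\sigma$, a contradiction. Hence $S_\infty\le C_\eta B^2=O(\ell^2\log^2\ell)$. ∎

### A.3 Proofs of the Lower Bounds

For $\epsilon>0$, let $\phi_\epsilon$ have derivative $\epsilon+L\min\{x,0\}$ and minimum value zero. It is $L$-smooth and equals $\epsilon x+\epsilon^2/(2L)$ for $x\ge0$.

#### A.3.1 Proofs of Propositions 7 and 8(ii)

Let $0<\epsilon\le s\le s_0:=\min\{L\alpha/2,\ \Delta/(4\alpha)\}$ and $0<a\le s$. Set $x_1=\alpha+\Delta/(2\epsilon)$ and $\psi(x)=\max\{0,1-2|x-x_1|/\alpha\}$. Define
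$$F'=\phi_\epsilon'+(s-\epsilon)\psi,\qquad f_1'=F'+(n-1)a\psi,\qquad f_i'=F'-a\psi\quad(i\ge2).$$
Then $F$ is $L$-smooth, and its initial gap is at most $\Delta/2+3s\alpha/2\le\Delta$. The per-sample variance is $(n-1)a^2\psi^2$.

At $x_1$, a batch of size $b_1$ containing index $1$ has gradient at least $g^*=an/b_1$. Suppose such a batch is used at $x_1$ while the accumulator is still $v_0$, and suppose $g^*\ge\sqrt{v_0}$. The step then lands in $[x_1-\alpha,\,x_1-\alpha/2]$.

From then on, as long as the iterate is nonnegative, every sample gradient equals $\epsilon$. Each step moves left by at most $\alpha\epsilon/g^*$. Consequently
$$\min_{k\le K}|F'(x_k)|\ge\epsilon\qquad\text{whenever}\qquad\epsilon^2\le\frac{\Delta g^*}{2\alpha K}. \tag{13}$$

*Proposition 7.* In one dimension, the exact augmented inner product test is (2) with $\eta=\vartheta$. Sample with replacement and take
$$n=\lceil1/\delta\rceil-1,\qquad s=s_0,\qquad a=\frac{\eta s}{\sqrt n},\qquad \epsilon^2=\frac{\Delta g^*}{2\alpha K}.$$
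Then $g^*=\eta s\sqrt n/b_1$ is of order $\delta^{-1/2}$. The requirements $a\le s$, $\epsilon\le s$ and $g^*\ge\sqrt{v_0}$ hold for small $\delta$ and $K\ge C/\sqrt\delta$. Since $|F'|\ge s\psi$, test (2) holds at every point. The first batch contains index $1$ with probability at least $1/n>\delta$, and (13) applies. ∎

*Proposition 8(ii).* Take $n=\lceil(2\alpha\sigma b_1K/\Delta)^{2/3}\rceil$ and $s=a=\epsilon=\sigma/\sqrt n$. The variance is at most $\sigma^2$, and all requirements hold for large $K$. At $x_1$, every sample other than the first has gradient zero. So the iterate, accumulator and batch size stay unchanged until index $1$ is drawn. Whenever that happens, (13) applies. Thus $\min_{k\le K}|F'(x_k)|^2\ge\sigma^2/n\ge cK^{-2/3}$. ∎

#### A.3.2 Proof of Proposition 8(i)

The example makes the method climb for $J$ steps and then take order $J\log J$ steps to return.

Let $\epsilon=\min\{\sigma/2,\sqrt{2L\Delta}\}$, $F=\phi_\epsilon$, $x_1=0$ and $n=4b_1$. Half of the losses have derivative $F'+\psi$ and half have derivative $F'-\psi$, with $\psi$ chosen below. Put
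$$J=\Big\lfloor\frac{\log(1/\delta)}{2b_1}\Big\rfloor,\qquad T=\Big\lfloor\frac{J\log J}{16}\Big\rfloor .$$
For $a>0$ with $\frac{\log J}{4J}\le a^2\le\frac{\log J}{2J}$, define
$$w_k=v_0(1-a^2)^{-k},\qquad \gamma_k=a\sqrt{w_k},\qquad y_k=(k-1)\alpha a\qquad(1\le k\le J),$$
$$z_t=J\alpha a-\alpha\sum_{i=1}^t\frac\epsilon{\sqrt{w_J+i\epsilon^2}}\qquad(0\le t\le T).$$
Since $a^2\le1/4$, we have $w_J\le v_0J^{2/3}$. Hence all $\gamma_k\le\epsilon$ when $\delta$ is small. Also $z_t\ge\alpha(Ja-2\sqrt T)\ge0$.

Each difference $z_t-y_k$ is strictly increasing in $a$. We may therefore fix $a$ so that none of these finitely many differences vanishes. Choose a continuous $\psi:\mathbb R\to[0,2\epsilon]$ with $\psi(y_k)=\epsilon+\gamma_k$ and $\psi(z_t)=0$. Then $\varsigma\le\sigma$.

With probability at least $3^{-b_1J}>\delta$, the first $J$ batches contain only losses of the second type. Their sample variance is zero, so the batch size stays $b_1$. By induction, $x_k=y_k$, $g_k=-\gamma_k$ and $v_k=w_k$ for $k\le J$. The next iterates are $z_0,\dots,z_T$.

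Hence $F'(x_k)=\epsilon$ for all $k\le K:=J+T+1$. For small $\delta$,
$$K\ge\frac{J\log J}{16}\ge\frac{\log(1/\delta)\log\log(1/\delta)}{40\,b_1}.\qquad∎$$

#### A.3.3 Proof of Proposition 8(iii)

Let $\epsilon^2=\Delta\sigma/(4\alpha\sqrt{Kb_1})$ and $n>\max\{b_1,\sigma^2/\epsilon^2\}$. For $(t,y)\in\mathbb R\times\mathbb R^n$, define
$$f_i(t,y)=\phi_\epsilon(t)+\sigma\Big(y_i-\frac1n\sum_ly_l\Big),$$
and start at $t_1=\Delta/(2\epsilon)$. Then $F=\phi_\epsilon(t)$ and $\varsigma\le\sigma$. The initial gap is at most $\Delta$ for large $K$.

While $t\ge0$, every batch of $b_1$ distinct indices has
$$\mathsf V_k=\sigma^2,\qquad \|g_k\|^2=\epsilon^2+\sigma^2\Big(\frac1{b_1}-\frac1n\Big)\ge\frac{\sigma^2}{b_1}.$$
By symmetry, $\langle\nabla f_i,g_k\rangle$ is the same for all $i$ in the batch, so $\mathsf V_k^\parallel=0$. Thus $\mathsf T_k\le b_1$ for either test, and the batch does not grow.

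It follows that $v_k\ge k\sigma^2/b_1$. In $K$ steps, $t$ decreases by at most $2\alpha\epsilon\sqrt{Kb_1}/\sigma=t_1$. Hence $\|\mu_k\|^2=\epsilon^2$ for all $k\le K$. ∎
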